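# Optimal generalised gossiping at unbounded depth is PSPACE-complete for one-way and for parallel calls

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the generalised gossip problem, agents call each other in order to reach shared knowledge of depth $d$ of all their secrets. We study shortest protocols on arbitrary networks in two models: sequential one-way calls on a strongly connected digraph, and parallel two-way calls on a connected graph. In both models the optimal length lies between $\rho d$ and $\rho(d+1)+1$, for a rational number $\rho$ that depends only on the network, and its increments are eventually periodic. We prove that deciding whether $\rho$ is at most a given integer is PSPACE-complete. So is deciding whether a given length suffices, when $d$ is written in binary. The period can be exponential in a power of the number of agents. For each fixed $d\ge2$, the one-way problem is NP-complete.

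## 1 Introduction

Each of $n$ agents holds a secret, and a network specifies who can call whom. The classical gossip problem asks for the shortest way of making every secret known to everybody [10]. Herzig and Maffre [11] and Cooper, Herzig, Maffre, Maris and Régnier [5, 6] raised the goal to an arbitrary epistemic depth $d$. At depth 2 everybody must know that everybody knows all secrets, and so on. This problem has become a benchmark for epistemic planning [7].

On well-connected networks the optimum has a simple form [5]. It is $(d+1)(n-1)$ one-way calls if the network has a Hamiltonian path usable in both directions. It is $d(\lceil\log_2 n\rceil-1)+1$ parallel steps on a complete graph of even order. In each case a short pattern is repeated, and every further level of knowledge has the same price. Cooper et al. asked how hard it is to minimise the number of calls on an arbitrary network, and whether their one-way bound can be reached without a Hamiltonian path.

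We answer both questions for one-way calls, and we also treat parallel calls. In both models every network has an asymptotic price per level, which we call its *rate*. Our main result is that comparing the rate with a given integer is PSPACE-complete. The input is just an unweighted network and an integer, which may be taken below $2n$. Calls have no preconditions, nothing is forgotten and all goals are positive. Even so, the requirement of wasting no time can force the agents to carry out an arbitrary polynomial-space computation, one step for each level of knowledge.

Section 2 gives definitions and discusses earlier work. Section 3 describes optimal protocols at large depth. Sections 4 and 5 construct networks that simulate computations, for one-way and for parallel calls. Section 6 derives the complexity results and the lower bound on periods, and Section 7 concludes.

## 2 Epistemic gossip and chains of calls

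At depth 1, optimal gossiping has a long history [10] and has been revisited in the language of temporal graphs [12]. For one-way calls it was recently shown that whenever gossiping along given arcs is possible, it is possible through a pivot that gathers and then broadcasts all secrets [3]. Perpetual gossiping [13] and information freshness [4] also concern unending sequences of calls. They bound the worst delay of information, whereas the rate measures a delay accumulated over many levels. The PSPACE-hardness of periodic problems goes back to Orlin [14], from whose periodic satisfiability problem we take the starting point of our reductions. A recent example is pinwheel scheduling with deadlines in binary [8].

We use two models from [5], with $n\ge3$ throughout. A *protocol* is a sequence of steps.

- In the *one-way model*, $G$ is a strongly connected digraph. A step is at most one call along an arc. The receiver learns all that the sender knows, and that the sender knows it. The sender learns nothing.
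- In the *parallel model*, $G$ is a connected graph. A step is a matching of two-way calls. What either partner of a call knew becomes common knowledge between the two.

A protocol has *depth* $d$ if it establishes all fluents $K_{i_d}\cdots K_{i_1}s_{i_0}$. We write $\mathrm{opt}(d)$ for the least number of steps in such a protocol. Gathering at one agent and broadcasting shows that $\mathrm{opt}(1)\le 2n-2$.

A *point* $(v,t)$ is agent $v$ after step $t$. For $t\le t'$, a *chain* from $(u,t)$ to $(v,t')$ is a walk from $u$ to $v$ made of calls at non-decreasing times in $[t,t']$, each traversed in a direction in which it carries information. We write $(u,t)\preceq(v,t')$ if such a chain exists. Two different consecutive calls of a chain share an agent, so they occur at different times.

By induction on $t$, the fluent $K_{i_r}\cdots K_{i_1}s_{i_0}$ holds after step $t$ exactly when there are points
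$$(i_0,t_0)\preceq(i_1,t_1)\preceq\cdots\preceq(i_r,t).$$
This is the familiar correspondence between nested knowledge and chains of messages [2]. (In [5], fluents ending in $K_js_j$ are declared true initially. This does not change which protocols have depth $d$.)

A *timetable* of depth $d$ is a family of times $F_k(v)$, $0\le k\le d$, such that
$$(u,F_k(u))\preceq(v,F_{k+1}(v))\qquad\text{for all agents }u,v\text{ and all }k<d.$$
The points $(v,F_k(v))$ form *level* $k$.

**Proposition 1.** *A protocol has depth $d$ if and only if it has a timetable of depth $d$. We may take $F_0=0$.*

**Proof.** A timetable provides the points required by each fluent. Conversely, put $F_0=0$. For $k\ge1$, let $F_k(v)$ be the first time at which $K_vf$ holds for all fluents $f$ of depth $k-1$. Given $u$ and $k\ge1$, choose such an $f$ for which $K_uf$ first holds at time $F_k(u)$. The chain witnessing $K_vK_uf$ at time $F_{k+1}(v)$ passes through a point $(u,t)$ with $t\ge F_k(u)$. Hence $(u,F_k(u))\preceq(v,F_{k+1}(v))$. For $k=0$ use $K_vs_u$. ∎

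## 3 Minimising the length of protocols at large depth

This section applies to both models. Given a timetable, put $\tau_k=\max_vF_k(v)$. Level $k$ lies in the time interval $[\tau_{k-1},\tau_k]$.

**Proposition 2.** *The rate $\rho=\rho(G)=\lim_{d\to\infty}\mathrm{opt}(d)/d$ exists, and for all $d\ge1$,*
$$\rho d\le \mathrm{opt}(d)\le\rho(d+1)+1 .$$

**Proof.** Depths add when protocols are concatenated, so $\mathrm{opt}$ is subadditive. Fekete's lemma gives the limit and the first inequality.

Now take an optimal protocol of depth $j(d+1)$. For $0\le i<j$, the steps in the interval $[\tau_{i(d+1)},\tau_{(i+1)(d+1)}]$ carry $d+1$ consecutive levels, so they form a protocol of depth $d$. Thus $j(\mathrm{opt}(d)-1)\le\mathrm{opt}(j(d+1))$. Divide by $j$ and let $j$ tend to infinity. ∎

A *periodic protocol of rate $\rho$ and period $\pi$* is a sequence of steps indexed by $\mathbb Z$ that repeats every $\pi\rho$ steps, together with a timetable $(F_k)_{k\in\mathbb Z}$ satisfying $F_{k+\pi}=F_k+\pi\rho$. Both $\pi$ and $\pi\rho$ are positive integers.

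**Theorem 3.** *The rate of every network is rational, with denominator at most an explicit bound $M=2^{\mathrm{poly}(n)}$. There is a periodic protocol of this rate, and $\mathrm{opt}(d)-\rho d$ is eventually periodic.*

**Proof.** In an optimal protocol with $F_0=0$, the length is $\tau_d$, and we claim that $\tau_k-\tau_{k-1}\le4n$. Otherwise, replace the steps strictly between these two times by two copies of an optimal protocol of depth 1, and put level $k$ between the copies. Earlier levels lie at times at most $\tau_{k-1}$ and later levels at times at least $\tau_k$, so they survive. The result is a shorter protocol of depth $d$.

Define a *block* of weight $b\le4n$ to be a list of steps $S_0,\dots,S_b$ with one marked time in $\{0,\dots,b\}$ for each agent. There are at most $M=2^{\mathrm{poly}(n)}$ blocks. Draw an arc from block $B$ to block $B'$ if the following conditions hold:

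- the last step of $B$ equals the first step of $B'$;
- after gluing along this step, there is a chain from every marked point of $B$ to every marked point of $B'$.

The initial block has weight 0 and consists of an empty step. By the claim and Proposition 1, $\mathrm{opt}(d)$ is the least total weight of a walk with $d$ arcs from the initial block.

The rest is the standard analysis of shortest walks. Let $\mu$ be the least mean weight of a simple cycle reachable from the initial block. Every walk decomposes into simple cycles and a path with fewer than $M$ arcs, and a best cycle can be repeated at will. Hence $\mathrm{opt}(d)=\mu d+O(1)$ and $\rho=\mu$. Since $n\ge3$, a single step cannot connect all agents, so $\mu>0$. Repeating a best cycle in both directions of time gives the periodic protocol.

Finally, $h(d)=\mathrm{opt}(d)-\rho d$ is bounded and has bounded denominator, so it takes finitely many values. For large $d$ an optimal walk must therefore meet a simple cycle of mean $\rho$. Inserting turns of this cycle gives $h(d+M!)\le h(d)$. So $h$ is eventually constant on each residue class modulo $M!$. ∎

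The graph of blocks is exponentially large. To show that this reflects a real difficulty, we will simulate other exponentially large graphs. Let $\Phi(z,y,z')$ be a CNF formula with non-empty clauses, where $z$ and $z'$ have $m$ variables each. Let $\Gamma(\Phi)$ be the digraph on $\{0,1\}^m$ with an arc from $\alpha(z)$ to $\alpha(z')$ for every model $\alpha$ of $\Phi$. Loops count as cycles. We write $[v=b]$ for the literal saying that variable $v$ has value $b$.

## 4 One-way communications

We construct a network in which every agent must be visited once per level, and a second visit is expensive. The order of the visits will encode a model of $\Phi$. The agents visited last in one level must directly call those visited first in the next, and this will tie consecutive models together.

We first define a digraph $H$. Its *main vertices* are:

- a set $P$ of *entries*, consisting of a set $P^*$ of four vertices and of vertices $p_{j,b}$ for $1\le j\le m$ and $b\in\{0,1\}$;
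- a set $Q$ of *exits*, consisting likewise of a set $Q^*$ of four vertices and of vertices $q_{j,b}$;
- the two literals of each variable of $\Phi$;
- a *centre* $c$.

There is an arc from every exit to every entry, except from $q_{j,b}$ to $p_{j,1-b}$. There are also the arcs
$$[z_j=1-b]\to p_{j,b}\qquad\text{and}\qquad q_{j,b}\to[z'_j=b].$$

A *test* $\langle A,B\rangle$ is an additional vertex whose set of in-neighbours is $A$ and whose set of out-neighbours is $B$. Fix $p^*\in P^*$ and $q^*\in Q^*$. The set $Z$ of tests consists of:

- $\langle p,q\rangle$, $\langle p,c\rangle$ and $\langle c,q\rangle$ for all $p\in P$ and $q\in Q$;
- $\langle p^*,\ell\rangle$ and $\langle\ell,q^*\rangle$ for each literal $\ell$;
- $\langle A,c\rangle$ for each clause $A$ of $\Phi$;
- $\langle A,c\rangle$ and $\langle c,A\rangle$ for each pair $A$ of complementary literals.

Note that there is no arc inside $P$ or inside $Q$. The in-neighbours of each vertex of $P^*$ are exactly the exits, and the out-neighbours of each vertex of $Q^*$ are exactly the entries. Put
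$$\lambda=2|Z|+2m+(m+4)^2,\qquad W=8\lambda+17,\qquad C=W|V(H)|+\lambda .$$

The network $G$ is obtained by replacing each vertex of $H$ by a directed path with $W$ arcs, called its *wire*. Each arc $(u,v)$ of $H$ becomes a *link* from the last agent of the wire of $u$ to the first agent of the wire of $v$. Every vertex of $H$ lies on a walk from $p^*$ to $q^*$, and $(q^*,p^*)$ is an arc, so $G$ is strongly connected.

**Proposition 4.** *If $\Gamma(\Phi)$ has a walk with $d+1$ arcs, then $\mathrm{opt}(d)\le(d+1)C$.*

**Proof.** Let $\alpha_0,\dots,\alpha_d$ be models giving the walk. Let $I_k$ consist of $P^*$ and the entries $p_{j,\alpha_k(z_j)}$. Let $O_k$ consist of $Q^*$ and the exits $q_{j,\alpha_k(z'_j)}$. Order the main vertices as follows, where truth refers to $\alpha_k$:
$$I_k,\quad\text{true literals},\quad P\setminus I_k,\quad c,\quad Q\setminus O_k,\quad\text{false literals},\quad O_k .$$

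Each test $\langle A,B\rangle$ can be inserted after a member of $A$ and before a member of $B$. Do so, and select the two corresponding arcs. Also select the arc from a true literal into each vertex of $P\setminus I_k$, and the arc from each vertex of $Q\setminus O_k$ to a false literal. These $2|Z|+2m$ arcs all point forwards. Every vertex outside $I_k$ has a selected incoming arc, and every vertex outside $O_k$ has a selected outgoing arc.

For $k=0,\dots,d$, make the following calls.

1. For each vertex in order, call along the selected links into it, and then along its wire.
2. If $k<d$, call along all $(m+4)^2$ links from $O_k$ to $I_{k+1}$. These exist because $\alpha_k(z')=\alpha_{k+1}(z)$.

This uses at most $C$ calls for each $k$. Let $F_k$ record when each agent first takes part in a wire call of part 1. Each such point lies on a chain from the start of a wire of $I_k$ to the end of a wire of $O_k$. By part 2, the $F_k$ form a timetable. ∎

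We now show that no protocol has a better rate, and that matching this rate forces a simulation of $\Gamma(\Phi)$.

**Theorem 5.** *We have $\rho(G)\ge C$, with equality if and only if $\Gamma(\Phi)$ has a cycle.*

**Proof.** If there is a cycle, Proposition 4 gives $\rho\le C$. For the other assertions, take a periodic protocol of rate $\rho$ and period $\pi$.

*Counting calls on wires.* For an arc $e$ of a wire, with tail $v$, let $\varphi_k(e)$ be the time of the first call along $e$ at or after $F_k(v)$. Since $e$ is the only arc leaving $v$, the timetable shows that this call exists and that:

> **(1)** For different wire arcs $e,e'$, some chain begins with the call at time $\varphi_k(e)$ and ends with the call at time $\varphi_{k+1}(e')$. In particular, $\varphi_k(e)<\varphi_{k+1}(e')$.

Say that $e$ *stalls* at $k$ if $\varphi_k(e)=\varphi_{k+1}(e)$. By (1), applied in both directions, at most one arc stalls at each $k$. A call along $e$ is *surplus* if its time is none of the $\varphi_k(e)$. If $e$ has $\sigma_e$ stalls and $\xi_e$ surplus calls per period, then it carries $\pi-\sigma_e+\xi_e$ calls per period. Let $\sigma$ and $\xi$ be the totals over all wire arcs.

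In the wire of each vertex $v$ of $H$, choose an arc $e_v$ minimising $\sigma_e+\xi_e$. Let $\delta$ be the sum of these minima. Then
$$W\delta\le\sigma+\xi .$$

A *firing* of $v$ is a call along $e_v$. *Pass* $k$ consists of the firings at the times $\varphi_k(e_v)$, one for each $v$. It ends no later than pass $k+1$ begins. Call $k$ *clean* if passes $k-3,\dots,k+4$ are disjoint and no other firing occurs between their first and last firings. A stall or surplus call on a chosen arc spoils at most eight indices. So the number $r$ of unclean indices per period satisfies
$$r\le8\delta .$$

*Sources and sinks.* A firing of $u$ *feeds* a later firing of $v$ if some chain leads from the first to the second with no firing in between. In that case $(u,v)$ is an arc of $H$, and the chain includes a call along its link. A vertex is a *source* of a pass if its firing in that pass is fed by no firing of the pass. It is a *sink* if its firing feeds no firing of the pass. Every pass has a source and a sink.

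Fix a clean $k$. For consecutive passes among $k-3,\dots,k+4$ we have:

> **(2)** A chain from the firing of a sink $u$ of pass $i$ to the firing of a source $v$ of pass $i+1$ contains no third firing. Hence, if $u\ne v$, the first firing feeds the second.

Indeed, the first intermediate firing would have to belong to pass $i+1$, and the last to pass $i$, which is impossible. The second sentence follows from (1).

*Locating the sources and sinks.* We claim that for $k-2\le i\le k+3$:

> **(3)** If pass $i$ has fewer than two sinks in $Q^*$, then some test is a source of pass $i$, and pass $i-1$ has a single sink, which is an entry.
>
> **(4)** If pass $i$ has fewer than two sources in $P^*$, then some test is a sink of pass $i$, and pass $i+1$ has a single source, which is an exit.

To prove (3), take three different non-sinks $q_1,q_2,q_3\in Q^*$. In pass $i$, each $q_t$ fires before some entry $p_t$. The test $\langle p_t,q_t\rangle$ cannot fire both after $p_t$ and before $q_t$, so it is a source or a sink.

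Suppose that two of these three tests are sinks, and let $v$ be a source of pass $i+1$. It differs from at least one of the two tests, so by (2) it is an exit. It then differs from both, and is the out-neighbour of both. This is impossible, as the $q_t$ are different.

So two of the tests are sources. The same reasoning shows that any sink of pass $i-1$ is the unique in-neighbour of both. This proves (3). The proof of (4) is the same with time and arcs reversed.

Now let $k-1\le i\le k+2$, and suppose that pass $i$ has fewer than two sinks in $Q^*$. By (3), applied twice, passes $i-1$ and $i-2$ each have an entry as their only sink. There is no arc inside $P$, so by (2) pass $i-1$ has at most one source in $P$. By (4), some test is a sink of pass $i-1$, a contradiction.

Thus each of the passes $k-1,\dots,k+2$ has two sinks in $Q^*$ and, symmetrically, two sources in $P^*$. By (2), in passes $k$ and $k+1$ every source is an entry and every sink is an exit.

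*Reading off models.* Let $i\in\{k,k+1\}$. No test is a source or sink of pass $i$, so each test $\langle A,B\rangle$ fires after a member of $A$ and before a member of $B$. Hence all entries fire before $c$, and all exits fire after $c$. The literals that fire before $c$ include exactly one of each complementary pair and at least one of each clause. They form a model $\alpha_i$ of $\Phi$.

If $\alpha_i(z_j)=b$, then $p_{j,b}$ fires before all its in-neighbours, so it is a source. So is every vertex of $P^*$. Similarly, $q_{j,b}$ is a sink if $\alpha_i(z'_j)=b$, and so is every vertex of $Q^*$. Since the arcs from $q_{j,b}$ to $p_{j,1-b}$ are absent, (2) gives
$$\alpha_k(z')=\alpha_{k+1}(z).$$

*Counting calls on links.* Let $a$ be the number of sinks of pass $k$, and $a'$ the number of sources of pass $k+1$. Both are at least $m+4$. Charge the following link calls to $k$:

- one into and one out of each test, during pass $k$;
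- one from each non-sink exit to a literal, during pass $k$;
- one from a literal to each non-source entry, during pass $k+1$;
- one from each sink of pass $k$ to each source of pass $k+1$, given by (2).

Their number is
$$2|Z|+(2m+4-a)+(2m+4-a')+aa'\ \ge\ \lambda,$$
because the left side increases with $a$ and $a'$. The four kinds use different links, and calls of the last kind lie between the firings of $c$ in passes $k$ and $k+1$. So no call is charged twice.

Moreover, no wire arc $e$ stalls at a clean $k$. Otherwise, choose $q\in Q^*$ and $p\in P^*$ whose wires avoid $e$. By (1), there is a chain from the firing of $q$ in pass $k$, through the call at time $\varphi_{k+1}(e)=\varphi_k(e)$, to the firing of $p$ in pass $k+1$. It traverses the whole wire containing $e$, so it contains a third firing, contrary to (2). Therefore $\sigma\le r$.

*Conclusion.* Adding up the calls per period, we obtain
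$$
\begin{aligned}
\pi\rho&\ge \pi W|V(H)|-\sigma+\xi+\lambda(\pi-r)\\
&=\pi C+(\sigma+\xi)-2\sigma-\lambda r\\
&\ge\pi C+W\delta-8(\lambda+2)\delta\ =\ \pi C+\delta .
\end{aligned}
$$
So $\rho\ge C$. If equality holds, then $\delta=0$ and every index is clean. The models $\alpha_k$ then give an infinite walk in the finite digraph $\Gamma(\Phi)$, which must have a cycle. ∎

## 5 Parallel communications

In the parallel model we count only time, and the network is undirected. We use long paths to impose deadlines, and we encode truth values by the order in which an agent calls its neighbours. Every deadline applies in both directions, so each level will carry two assignments. We first adapt the formula to this symmetry.

Introduce variables $z_0,z'_0$, and put $x=(z_0,z)$ and $x'=(z'_0,z')$. Let $\Psi$ consist of the clauses $\neg z_0\vee z'_0$ and $z_0\vee\neg z'_0$, together with $\neg z_0\vee A$ for every clause $A$ of $\Phi$. We consider sequences of models $\alpha_k,\beta_k$ of $\Psi$ such that
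$$\beta_k(x)=\neg\alpha_k(x'),\qquad\beta_k(x')=\neg\alpha_k(x),\qquad\alpha_{k+1}(x)=\neg\beta_k(x).\tag{5}$$

A walk with $d$ arcs in $\Gamma(\Phi)$ gives such models for $0\le k<d$. Take the $\alpha_k$ from the walk, with $z_0=z'_0=1$. The $\beta_k$ prescribed by (5) have $z_0=z'_0=0$, so they satisfy $\Psi$ for any value of $y$.

Conversely, suppose that (5) holds for all $k\in\mathbb Z$. Then $\alpha_{k+1}(x)=\alpha_k(x')$ and $\beta_{k+1}(x')=\beta_k(x)$, and $\alpha_k(z_0)$ is constant. If its value is 1, the $\alpha_k$ give an infinite walk in $\Gamma(\Phi)$. If it is 0, the $\beta_k$ give one when read backwards. In either case $\Gamma(\Phi)$ has a cycle.

The network has $N$ special agents called *hubs*. They are three timing hubs $u_0,u_1,u_2$, together with the *copies*, *gates* and *mirrors* introduced below. A copy represents a variable of $\Psi$. It has two private neighbours, its *forks*, one for each literal of that variable.

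Put $D=2N+2$. A *cable of budget $w$* consists of two internally disjoint paths with $5D-w$ edges each, having the same ends and new internal agents. The *signal cables* are as follows.

- **(a)** Each clause of $\Psi$ has a gate, with a cable to a fork of each literal in the clause.
- **(b)** For $0\le j\le m$ and $b\in\{0,1\}$, a cable joins a fork of $[z_j=b]$ to a fork of $[z'_j=b]$.
- **(c)** For each such $j,b$ there is a gate with three cables. Two lead to forks of $[z_j=b]$, and the third leads to a mirror of its own.

Every fork used in (a)–(c) is taken from a fresh copy. We add copies, if necessary, so that each variable has at least two. The copies are kept consistent by the usual ring of implications [16]:

- **(d)** For cyclically consecutive copies $v,v'$ of a variable, there is a gate for the clause $\neg v\vee v'$, with cables to these two forks.

Each fork thus has one cable of type (d) and at most one other cable.

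An end of a signal cable at a gate or fork has a *threshold*. At a gate with $h$ signal cables the threshold is $h$. At a fork it is 3 for the cable of type (d), and 4 for the other cable. A signal cable to a mirror has budget 4. For every other signal cable, the budget is one more than the sum of its two thresholds.

List the copies and gates as $u_3,u_4,\dots$. For each $i\ge1$, join $u_0$ to $u_i$ by a cable of budget $i+1$. Join $u_1$ to $u_2$ by a cable of budget 4. Join every remaining pair of hubs by a *default cable* of budget $D$. Counting a cable at a fork as belonging to its copy, any two hubs now share exactly one cable.

Call this graph the *core*, and let $n_0$ be its number of agents. The network $G$ is obtained by attaching to each hub $u$ a *tail*, which is a path with $L=n_0+3$ edges ending in a leaf $\hat u$. Put
$$C=2L+5D-3 .$$

Given times $F_k(\hat u)$, write
$$F_k(\hat u)=kC+\theta_k(u),\qquad\Delta_k(u,v)=\theta_{k+1}(v)-\theta_k(u).$$
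*Round* $k$ is the passage from level $k$ to level $k+1$. In this round, *departure slot* $i$ of $u$ is the time $F_k(\hat u)+L-1+i$. *Arrival slot* $i'$ of $v$ is the time $F_{k+1}(\hat v)-L+1-i'$, so arrival slots are numbered backwards.

Suppose that a traversal of the cable from $u$ to $v$ makes its first call in departure slot $i$ and its last in arrival slot $i'$. We call $i$ and $i'$ its *delays*. There is enough time for the $5D-w$ calls exactly when
$$i+i'\le w+\Delta_k(u,v).\tag{6}$$
A delay is *fast* if it is at most the threshold of that end, and *slow* otherwise.

**Proposition 6.** *If $\Gamma(\Phi)$ has a walk with $d\ge1$ arcs, then $\mathrm{opt}(d)\le(d+1)C$.*

**Proof.** Take models satisfying (5) for $0\le k<d$, and put $\alpha_d(x)=\alpha_{d-1}(x')$. For the mirror belonging to $[z_j=b]$, let $\theta_k$ be $1$ if $\alpha_k(z_j)=b$, and $-1$ otherwise. For all other hubs let $\theta_k=0$.

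In round $k$, assign both departure and arrival slots by the rules below. Truth refers to $\alpha_k$ for departures from copies and arrivals at gates. It refers to $\beta_k$ for departures from gates and arrivals at copies.

- Hub $u_0$ gives slot $i$ to its cable to $u_i$, and $u_i$ gives that cable slot 1. Hubs $u_1$ and $u_2$ give slot 2 to their common cable.
- A copy calls its true fork in slot 2 and its false fork in slot 3. A fork called in slot $i$ gives slot $i+1$ to its cable of type (d), and slot $i+2$ to its other cable.
- A gate uses slots $2,\dots,h+1$ for its $h$ signal cables. For types (a) and (d), slot $h+1$ goes to a true literal. For type (c), the mirror gets slot 2 if the literal is true, and slot 4 otherwise.
- A mirror gives slot 1 to its signal cable.
- Default cables take the next free slots.

All delays are at most $N$, so (6) holds for default cables. It holds with equality for the cables in the first rule.

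On a signal cable without a mirror, each delay exceeds its threshold by at most one, and the delays at true forks are fast. A slow delay at a gate faces a true fork. By (5), a traversal of a cable of type (b) has a true fork at one end. So at least one end is always fast, and (6) holds.

On the signal cable to a mirror $u$, the gate has departure delay $3+\theta_{k+1}(u)$ and arrival delay $3-\theta_k(u)$. So (6) holds there too.

We can therefore traverse every cable in both directions, using one of its two paths for each direction. At hubs and forks, departures end by time $kC+L+N$ and arrivals begin no earlier than $(k+1)C-L-N$, so they do not conflict.

For $0\le k\le d$, call outwards along the tail of $u$ during the $L$ steps ending at $F_k(\hat u)$. Call back inwards during the next $L-1$ steps. The core is idle from time $kC-L+3$ to time $kC+L-3$, which is $2n_0+1$ steps. Use these steps to call along a tour of a spanning tree of the core, starting and ending at $u_0$.

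Place a tail agent in level $k$ when the outward calls reach it, and a core agent when the tour visits it. Every point of level $k$ then lies on a chain from $(u,F_k(\hat u)-L+1)$ to $(u,F_k(\hat u)+L-1)$, for some hub $u$. The latter point has a chain to $(v,F_{k+1}(\hat v)-L+1)$ for every hub $v$, through their cable or, if $v=u$, by waiting. So we have a timetable. After a shift of time, the protocol has at most $dC+2L+1\le(d+1)C$ steps. ∎

**Theorem 7.** *We have $\rho(G)\ge C$, with equality if and only if $\Gamma(\Phi)$ has a cycle.*

**Proof.** If there is a cycle, Proposition 6 gives $\rho\le C$. For the other assertions, take a periodic protocol of rate $\rho$ and period $\pi$. Thus $\theta_{k+\pi}=\theta_k+\pi(\rho-C)$.

For every $k$ and every ordered pair of different hubs $u,v$, fix a chain from $\hat u$ at level $k$ to $\hat v$ at level $k+1$. We may assume that it follows a path, so its times increase strictly. If the path has $\mu$ edges, then $C+\Delta_k(u,v)\ge\mu-1$.

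If the path uses only one cable, this is the cable shared by $u$ and $v$, of budget $w$ say, and $\mu\ge2L+5D-w$. If it uses more, then $\mu\ge2L+8D$ and $\Delta_k(u,v)>3D$. In both cases,
$$\Delta_k(u,v)\ge2-w\ge-D.\tag{7}$$

In particular, $\Delta_k(u_0,u_1)\ge0$ and $\Delta_k(u_1,u_0)\ge0$. Summing these alternately over $2\pi$ rounds gives $\rho\ge C$. Assume from now on that $\rho=C$. Then $\theta$ is periodic and all these terms vanish. Hence $\theta_k(u_0)$ and $\theta_k(u_1)$ have period 2.

*There are no detours.* Given $u\ne v$, choose $a\in\{u_0,u_1\}\setminus\{u\}$ and a hub $a'\notin\{a,v\}$. Then
$$\Delta_{k-1}(a,u)+\Delta_k(u,v)+\Delta_{k+1}(v,a')+\Delta_{k+2}(a',a)=0 .$$
By (7), $\Delta_k(u,v)\le3D$. So each chosen chain uses only the direct cable, and its delays satisfy (6).

Traversing a tail takes $L$ steps. Hence the chain leaves its first hub, and reaches its last hub, in slots numbered at least 1. Since a step is a matching, cables ending at the same agent have different departure delays in each round, and different arrival delays.

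*Hubs other than mirrors are synchronised.* We show by induction on $i$ that the cable between $u_0$ and $u_i$ always has delay $i$ at $u_0$ and delay 1 at $u_i$, in both directions. The earlier cables occupy slots $1,\dots,i-1$ of $u_0$, so the two delays sum to at least the budget $i+1$. By (6), $\Delta_k(u_0,u_i)$ and $\Delta_k(u_i,u_0)$ are non-negative for all $k$. By periodicity they vanish, and (6) gives the stated delays. We also obtain $\theta_{k+1}(u_i)=\theta_k(u_0)$.

Both delays on the cable between $u_1$ and $u_2$ are now at least 2. By (6),
$$\theta_k(u_0)=\theta_{k+1}(u_2)\ge\theta_k(u_1)=\theta_{k-1}(u_0).$$
A periodic non-decreasing sequence is constant. After shifting time, we therefore have $\theta_k(u_i)=0$ for all $i$ and $k$.

Two facts follow. By (6), each chosen traversal of a signal cable without a mirror has a fast end. Also, in each round every gate has a slow departure and a slow arrival, because its $h$ signal delays are different and at least 2.

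*Reading off models.* A cable of type (d) has budget 6 and delay at least 2 at its gate. So its delay at the fork is at most 4.

Suppose that some cable has a fast departure from a given fork. Either it has type (d), or both cables at the fork have departure delay at most 4. In both cases some cable departs from the fork in a slot numbered at most 3. The copy must call the fork in an earlier positive slot. Slot 1 is occupied, so this is slot 2. The same argument, with time reversed, applies to arrivals.

Make a copy true under $\alpha_k$ if it calls its positive fork in departure slot 2 of round $k$, and false otherwise. Define $\beta_k$ in the same way from arrival slot 2. Then a fast departure from a fork makes its literal true under $\alpha_k$, and a fast arrival makes it true under $\beta_k$.

At a gate of type (a) or (d), a slow arrival comes from a fast departure at a fork. So $\alpha_k$ satisfies the clause. A slow departure likewise shows that $\beta_k$ satisfies it. Hence the copies of each variable agree, and $\alpha_k,\beta_k$ are models of $\Psi$.

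A cable of type (b), traversed from $[z_j=b]$ to $[z'_j=b]$, gives $\alpha_k(z_j)=b$ or $\beta_k(z'_j)=b$. This holds for both values of $b$, so $\beta_k(x')=\neg\alpha_k(x)$. The opposite direction gives $\beta_k(x)=\neg\alpha_k(x')$.

Finally, consider the gate of type (c) for $[z_j=b]$, with mirror $u$. On their common cable, let $i$ be the gate's departure delay in round $k$, and $i'$ its arrival delay in round $k+1$. By (6),
$$i\le3+\theta_{k+1}(u)\qquad\text{and}\qquad i'\le3-\theta_{k+1}(u).$$
So one of the two is fast. If $i$ is fast, a slow departure in round $k$ leads to a fork, and $\beta_k(z_j)=b$. If $i'$ is fast, a slow arrival in round $k+1$ comes from a fork, and $\alpha_{k+1}(z_j)=b$. Using both values of $b$, we get $\alpha_{k+1}(x)=\neg\beta_k(x)$.

Thus (5) holds for all $k\in\mathbb Z$, and $\Gamma(\Phi)$ has a cycle. ∎

## 6 Complexity of optimal gossiping

In each model we consider two decision problems.

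- **Gossip-rate:** given $G$ and an integer $C\ge0$, is $\rho(G)\le C$? By Proposition 2, this asks whether $\mathrm{opt}(d)\le C(d+1)+1$ for every $d$.
- **Gossip-length:** given $G$ and integers $d,B$ in binary, is $\mathrm{opt}(d)\le B$?

**Theorem 8.** *Gossip-rate and Gossip-length are PSPACE-complete, both for sequential one-way calls on strongly connected digraphs and for parallel two-way calls on connected graphs.*

**Proof.** To solve Gossip-length, guess a walk in the graph of blocks from Theorem 3. It suffices to store two blocks and two binary counters. So the problem is in PSPACE by Savitch's theorem [15].

Gossip-rate reduces to Gossip-length with $d=M(C+2)$ and $B=C(d+1)+1$. If $\rho\le C$, then $\mathrm{opt}(d)\le B$ by Proposition 2. Otherwise $\rho\ge C+1/M$ by Theorem 3, and $\mathrm{opt}(d)\ge\rho d>B$.

It remains to prove that Gossip-rate is hard. Plan existence in propositional STRIPS is PSPACE-complete [1]. Given an instance with $f$ fluents and initial state $I$, consider pairs $(S,t)$ of a state and an $f$-bit counter. Draw an arc from $(S,t)$ to $(S',t+1)$ if $t+1<2^f$ and an action leads from $S$ to $S'$. Draw an arc from $(S,t)$ to $(I,0)$ if $S$ satisfies the goal.

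Every cycle uses an arc of the second kind, and so contains a plan. Conversely, a shortest plan has fewer than $2^f$ actions and yields a cycle. The arc relation is computed by a circuit of polynomial size. With one auxiliary variable per circuit gate, we can write this digraph as $\Gamma(\Phi)$ in polynomial time. The networks of Sections 4 and 5 are constructible from $\Phi$ in polynomial time, so Theorems 5 and 7 complete the reduction. ∎

The same constructions show, without any complexity assumption, that repeating a short pattern need not achieve the optimal rate.

**Theorem 9.** *There is an $\varepsilon>0$ such that, in each model and for infinitely many $n$, some network on $n$ agents has a rate with denominator at least $2^{n^\varepsilon}$. On this network, every periodic protocol of optimal rate has period at least $2^{n^\varepsilon}$. The same bound holds for the eventual period of $\mathrm{opt}(d+1)-\mathrm{opt}(d)$.*

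**Proof.** Let $\Phi$ express $z'=z+1$ on $m$ bits, without overflow. Then $\Gamma(\Phi)$ is a path with $2^m-1$ arcs, and $n$ and $C$ are polynomial in $m$. Put $d=2^m-2$. The results of Sections 4 and 5, with Proposition 2, give
$$C<\rho\le\mathrm{opt}(d)/d\le C+C/d .$$
So the denominator of $\rho$ is at least $d/C$. For either kind of period $\pi$, the number $\pi\rho$ is an integer, so $\pi$ is a multiple of this denominator. ∎

We finish with small depths, and with the question of whether the one-way bound of [5] needs a Hamiltonian path.

**Proposition 10.** *In the one-way model, if $d\ge2$ and $\mathrm{opt}(d)\le(d+1)(n-1)$, then $G$ has a directed Hamiltonian path. One-way Gossip-length is NP-complete for each fixed $d\ge2$, and also when $d$ is given in unary.*

**Proof.** Use the timetable from the proof of Proposition 1. For $k\ge1$, agent $v$ receives a call at time $F_k(v)$, so these $n$ times are different. Also $\min F_1\ge n-1$ and $\min F_{k+1}\ge\max F_k$. The bound on the length forces equality throughout. We can therefore number the agents so that $F_1(v_i)=n-2+i$, and then $F_2(v_n)=2n-2$.

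For $i<n$, there is a chain from $(v_i,F_1(v_i))$ to $(v_n,2n-2)$. So $v_i$ sends the call at time $F_1(v_j)$ for some $j>i$. Each call has only one sender, so downward induction on $i$ gives $j=i+1$. Thus $v_1,\dots,v_n$ is a Hamiltonian path.

Conversely, $(d+1)(n-1)$ calls suffice if $G$ has a Hamiltonian path usable in both directions [5]. For symmetric digraphs, reaching this bound is therefore equivalent to the NP-complete Hamiltonian path problem [9]. For membership in NP, guess a protocol of at most $d(2n-2)$ steps together with a timetable. ∎

The same certificate shows membership in NP for the parallel model when $d$ is in unary.

## 7 Discussion and conclusion

The table collects our complexity results for arbitrary networks.

| Question | One-way calls | Parallel two-way calls |
|---|---|---|
| $\mathrm{opt}(d)\le B$, with $d\ge2$ fixed or in unary | NP-complete | in NP |
| $\mathrm{opt}(d)\le B$, with $d$ in binary | PSPACE-complete | PSPACE-complete |
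| $\rho(G)\le C$ | PSPACE-complete | PSPACE-complete |

Cooper et al. [5] showed that testing the existence of a gossip protocol is in P for positive goals and in NP with negative goals, when the input has size at least $d$. Our results show that the full complexity of classical planning returns when we ask for optimality at unbounded depth. Their linear formulas extend to every network in the two models, up to an eventually periodic correction. However, the slope is PSPACE-hard to compute, and the period can be exponential in a power of $n$.

This hardness concerns the exact rate. By Proposition 2, $\mathrm{opt}(d)/d$ is within $(\rho+1)/d$ of $\rho$, so good approximations are witnessed by protocols of polynomial length. How well the rate can be approximated in polynomial time is a natural next question. Our networks also have large degrees and many cycles, and it would be interesting to know whether the hardness persists for planar networks or networks of bounded degree. We have not considered sequential two-way calls, or protocols run by autonomous agents.

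## References

[1] T. Bylander. The computational complexity of propositional STRIPS planning. *Artificial Intelligence* 69, 1994.

[2] K. M. Chandy and J. Misra. How processes learn. *Distributed Computing* 1, 1986.

[3] *Characterizing label-connected directed graphs.* arXiv:2612.31750, 2026.

[4] D. Q. Chen, L. An, A. Niaparast, R. Ravi and O. Rudenko. Timeliness through telephones: approximating information freshness in vector clock models. arXiv:2111.05450, 2021.

[5] M. C. Cooper, A. Herzig, F. Maffre, F. Maris and P. Régnier. Simple epistemic planning: generalised gossiping. arXiv:1606.03244, 2016.

[6] M. C. Cooper, A. Herzig, F. Maffre, F. Maris and P. Régnier. The epistemic gossip problem. *Discrete Mathematics* 342(3), 654–663, 2019.

[7] E. Erdem and A. Herzig. Solving gossip problems using answer set programming: an epistemic planning approach. *EPTCS* 325, 52–58, 2020.

[8] D. Fotakis, S. Kanellopoulos, G. Mitropoulos, A. Pagourtzis, C. Papadimitriou, C. Pergaminelis and T. Tolias. Pinwheel scheduling is PSPACE-complete. arXiv:2611.34869, 2026.

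[9] M. R. Garey and D. S. Johnson. *Computers and Intractability.* Freeman, 1979.

[10] S. M. Hedetniemi, S. T. Hedetniemi and A. L. Liestman. A survey of gossiping and broadcasting in communication networks. *Networks* 18(4), 319–349, 1988.

[11] A. Herzig and F. Maffre. How to share knowledge by gossiping. *AI Communications* 30(1), 1–17, 2017.

[12] N. Klobas, G. B. Mertzios, H. Molter and P. G. Spirakis. The complexity of computing optimum labelings for temporal connectivity. arXiv:2202.05880, 2022.

[13] A. L. Liestman and D. Richards. Perpetual gossiping. *Parallel Processing Letters* 3, 1993.

[14] J. B. Orlin. The complexity of dynamic languages and dynamic optimization problems. *Proceedings of STOC*, 1981.

[15] W. J. Savitch. Relationships between nondeterministic and deterministic tape complexities. *Journal of Computer and System Sciences* 4, 1970.

[16] C. A. Tovey. A simplified NP-complete satisfiability problem. *Discrete Applied Mathematics* 8, 1984.
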